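# Black-Box Sparse Attacks on Diagonal Gaussian Mixtures: Near-Tight Query Bounds and a Quadratic Gap for Truncation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncated linear classifiers are asymptotically optimal for binary Gaussian mixtures with diagonal covariance when a fully informed adversary rewrites $k$ of the $d$ input coordinates. We show that they lose this optimality when the adversary must learn through $t$ label queries. We work at unit signal-to-noise ratio, with an adversary that knows the magnitudes of the entries of the standardized mean, but not their signs or positions. For every list of magnitudes, we determine the optimal robust error up to polylogarithmic factors in $k$ and $t$ and an additive $O(1/\log d)$. The lower bound comes from an attack that works against all classifiers, and the upper bound from a clipped linear score with secret noise. To the same precision, $t$ queries harm the best truncated linear classifier at least as much as $t^2$ queries harm the best classifier. For suitable sparse means and query budgets, the tolerable number of corrupted coordinates is at most $d^{\delta}$ with truncation and at least $d^{1-\delta}$ in general, for any fixed $\delta>0$.**

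***Index Terms*—Robust classification, sparse attack, black-box attack, query complexity.**

## I. Introduction

Machine learning models are often deployed behind an interface that answers queries and conceals the parameters. A sparse attack on such a model has two budgets: the number $k$ of coordinates that it may rewrite, and the number $t$ of queries that it may ask.

Beliaev, Delgosha, Hassani, and Pedarsani [1] defend against sparse attacks by truncation, which deletes the most extreme terms of an inner product. For binary Gaussian mixtures with diagonal covariance, they prove that the best truncated linear classifier tolerates the optimal budget $k$, up to a factor of order $\log^2 d$ and a vanishing change in the error. Their experiments use black-box attacks [3], [4], and their training procedure has an explicit time budget $t$. They also point out that an attack may depend on whether the weights are known. Their theorem, however, concerns an adversary that knows everything.

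We ask how far their guarantee can be improved against an adversary with both budgets. For $t$ to matter, something about the distribution must be hidden, because an adversary that knows the mean can run the near-optimal attack of [2] without any queries. We therefore hide the signs and positions of the entries of the mean and make everything else about the distribution public.

Fix a target error, and let $m$ be the budget that can be tolerated against a fully informed adversary. For diagonal mixtures with unit signal-to-noise ratio, and ignoring logarithmic factors and vanishing errors, our contributions are the following.

- We give an attack that reaches the target error against every classifier once $k\ge m$ and $t\ge\min\{m,d/k\}^2$. It uses only labels and does not know the mean.
- We give a defense that succeeds when either inequality is reversed, even if the adversary sees the scores and $t$ additional labeled samples.
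- We show that when $k\ge m$, only $\min\{m,d/k\}$ queries are needed against truncated linear classifiers, whatever their secret weights and truncation level. This is tight when all entries of the mean have equal magnitude.

Section II reviews earlier work, and Section III defines the model. Section IV describes the general attack and the defense, and Section V states the results. Section VI discusses their scope. The main proofs are in the appendices.

## II. Related Work

The closest results are [1] and its predecessor [2]. The latter introduces filtration, which discards the most informative coordinates, and an attack that erases the label from those coordinates. We use both ideas. Neither paper bounds the number of queries in its theory.

Croce et al. [3] analyze the queries used by one algorithm, `sparse-rs`, on a linear model. Ashtiani et al. [5] and Głuch and Urbanke [6] formalize query-bounded adversaries, and [6] proves lower bounds from the entropy of the decision boundary. Our proof that the bound for truncation is tight counts transcripts in a similar way.

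Etesami, Mahloujifar, and Mahmoody [7] attack arbitrary classifiers on product distributions that they can sample, using $\widetilde O(\sqrt d)$ changes and polynomially many queries. We borrow their strategy of revealing the input gradually while steering a conditional expectation. In place of coordinates we reveal Gaussian increments, as in stochastic control proofs of Gaussian inequalities [8]. The gradient estimates are those commonly used in black-box attacks [9]. Finding the sign of a weight by bisection goes back to Lowd and Meek [10].

Our defense combines clipping [11] with output noise, which has been proposed against black-box attacks before [12]. Its analysis adapts the composition argument for the Gaussian mechanism in differential privacy [13]. What is new here is the matching pair of $\ell_0$ bounds over all attacks and all classifiers, and the separation for truncation.

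## III. Problem Setup

The label $y$ is uniform on $\{\pm1\}$, and the input is $x\sim\mathcal N(y\mu,\Sigma)$, where $\Sigma$ is diagonal, positive definite and public. Rescaling coordinates preserves both the $\ell_0$-ball and the class of truncated linear classifiers. We may therefore write
$$x\sim\mathcal N(y\nu,I),\qquad \nu=\Sigma^{-1/2}\mu .$$
As in [1], we assume $\|\nu\|_2=1$. The vector $\nu$ is a uniformly random signed permutation of a public unit vector, which we call the *profile*.

A *defense* uses $\nu$ and private randomness to choose a Borel classifier $\mathcal C:\mathbb R^d\to\{\pm1\}$. A *$(k,t)$-attack* is a randomized algorithm that receives $(x,y)$, evaluates $\mathcal C$ at up to $t$ adaptively chosen points of $\mathbb R^d$, and returns $x'$ with $\|x'-x\|_0\le k$. The optimal robust classification error is
$$\mathcal L^*(k,t):=\inf_{\text{defense}}\ \sup_{(k,t)\text{-attack}}\mathbb P(\mathcal C(x')\ne y).$$
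The attack may thus depend on the profile and on the design of the defense.

For an integer $0\le r<d/2$, the truncated inner product $\langle w,x\rangle_r$ is the sum of the products $w_ix_i$ after the $r$ largest and $r$ smallest are deleted. We define $\mathcal L^{\rm Trunc}(k,t)$ by restricting the infimum to defenses that output a classifier $\operatorname{sgn}\langle w,\cdot\rangle_r$, with $\operatorname{sgn}(0)=-1$. Both $w$ and $r$ may be random and secret. This includes the classifiers analyzed in [1], where $r=k$.

For $m\ge1$, let $\nu^{\rm lo}$ keep the entries with $|\nu_i|\le1/m$ and set the others to zero. Put $\nu^{\rm hi}=\nu-\nu^{\rm lo}$, so that
$$\|\nu^{\rm hi}\|_1\le m\|\nu\|_2^2=m. \tag{1}$$
With $\bar\Phi$ the standard normal tail function, define
$$\mathcal E(m):=\bar\Phi(\|\nu^{\rm lo}\|_2).$$
This is the Bayes error after filtration. It depends only on the profile and $m$.

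Throughout, $L=\log d$ and $\Lambda=\lceil L^{11}\rceil$. The dimension exceeds a sufficiently large absolute constant, and all implied constants are absolute. The budgets are integers with $1\le k\le d$ and $t\ge1$.

## IV. The Proposed Algorithms

### A. The Steering Attack

The attack first finds a dense shift, and then imitates that shift by changing few coordinates. Given a number of rounds $R$, put
$$F=y\,\mathcal C,\qquad \eta=\frac{1-L^{-2}}R,\qquad \sigma_j=\sqrt{1-j\eta}.$$
Note that $\sigma_R=1/L$.

*1) Splitting:* Draw independent $G_1,\dots,G_R\sim\mathcal N(0,\eta I)$ and $G_*\sim\mathcal N(0,L^{-2}I)$, with sum $G$. Set
$$\Delta_j=G_j+\eta(x-G),\qquad \Delta_*=G_*+L^{-2}(x-G).$$
These pieces add up to $x$. If $x\sim\mathcal N(\theta,I)$, computing their covariances shows that they are independent, with
$$\Delta_j\sim\mathcal N(\eta\theta,\eta I),\qquad \Delta_*\sim\mathcal N(L^{-2}\theta,L^{-2}I). \tag{2}$$

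*2) Steering:* Start from $X_0=0$. In round $j$, define $f_j(z)=F(X_{j-1}+\sigma_{j-1}z)$. One of the following two rules is used in all rounds. Each $\zeta$ is a fresh standard Gaussian vector.

- *Sparse rule.* Use $n$ queries to compute $\hat g=\frac1n\sum_{l=1}^n f_j(\zeta_l)\zeta_l$. Let $a_j$ minimize $\langle\hat g,a\rangle$ over $K=\{a:\|a\|_1\le m,\ \|a\|_2\le1\}$, and set
$$X_j=X_{j-1}+\Delta_j+\eta a_j.$$
- *Dense rule.* Assuming $R\ge L^2$, use one query to set
$$X_j=X_{j-1}+\sqrt{1-L^2\eta}\,\Delta_j-L\eta f_j(\zeta_j)\zeta_j.$$
Shrinking $\Delta_j$ compensates for the variance introduced by the last term.

*3) Rounding:* Let $A=X_R-\sum_{j=1}^R\Delta_j$. Independently for each $i$, pass $\Delta_{*,i}$ through the transition kernel of a maximal coupling from $\mathcal N(0,L^{-2})$ to $\mathcal N(A_i,L^{-2})$. Call the result $\Delta_*'$. Return $x'=\sum_{j=1}^R\Delta_j+\Delta_*'$ if it differs from $x$ in at most $k$ coordinates, and return $x$ otherwise.

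### B. The Noisy Clipped Classifier

Let $w=\nu^{\rm lo}$. If $\|w\|_2<1/L$, the defense uses a constant score. Otherwise, let $\psi$ clip every coordinate to $[-L,L]$ and round it toward zero to a multiple of $1/d$. Assign a secret independent standard normal variable $\xi(q)$ to each point $q$ in the finite range of $\psi$. The label is the sign of
$$\operatorname{score}(x)=\langle w,\psi(x)\rangle+\omega\,\xi(\psi(x)), \tag{3}$$
where $\omega=0$ if $k\le m/\Lambda$, and $\omega=L^{-3}$ otherwise. The values of $\xi$ can be drawn when first needed.

## V. Theoretical Framework

The three theorems below hold for every profile and every $m\ge1$, except where a profile is specified. We write
$$\tau:=\min\{m,d/k\}.$$

### A. The Optimal Robust Error

We begin with the limit on what any defense can achieve.

**Theorem 1:** Suppose that $k\ge\Lambda m$ and $t\ge(\Lambda\tau)^2$. There is a $(k,t)$-attack, depending only on $(d,k,t,m)$, that causes error at least $\mathcal E(m)-O(1/L)$ for every classifier and every unit vector $\nu$. In particular,
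$$\mathcal L^*(k,t)\ge\mathcal E(m)-O(1/L).$$

**Theorem 2:** Suppose that $k\le m/\Lambda$ or $t\le(\tau/\Lambda)^2$. Then
$$\mathcal L^*(k,t)\le\mathcal E(m)+O(1/L).$$
The noisy clipped classifier attains this bound, even if queries return its scores and the attack receives $t$ additional independent labeled samples.

The hypotheses of these theorems are complementary up to powers of $\Lambda$. They show that secrecy helps until the adversary has either about $m^2$ queries, enough to locate the strong coordinates, or about $(d/k)^2$ queries, enough to exploit weak guesses about all coordinates. The proofs are in Appendices A and B.

### B. Suboptimality of Truncation

Against truncation, the square is not needed.

**Theorem 3:** (a) If $k\ge\Lambda m$ and $t\ge\Lambda\tau$, then
$$\mathcal L^{\rm Trunc}(k,t)\ge\mathcal E(m)-O(1/L).$$
(b) If all $|\nu_i|$ equal $1/\sqrt d$, $k\ge\sqrt d$, and $t\le d/(\Lambda k)$, then
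$$\mathcal L^{\rm Trunc}(k,t)\le\bar\Phi(1)+O(1/L).$$

The proof is in Appendix C. Combining it with Theorem 2 gives the quadratic gap.

**Corollary 1:** For every profile, if $\Lambda^2k\le d$, then
$$\mathcal L^{\rm Trunc}(\Lambda^2k,\Lambda^2t)\ge\mathcal L^*(k,t^2)-O(1/L).$$

*Proof:* Take $m=\Lambda t$ if $t<k$ and $kt\le d/\Lambda$. Otherwise take $m=\Lambda k$. In both cases Theorem 2 applies to the budgets $(k,t^2)$, and Theorem 3(a) applies to $(\Lambda^2k,\Lambda^2t)$. ∎

Following [1], we can also compare exponents. Fix $\bar\Phi(1)<\varepsilon<1/2$, and let
$$\alpha^*=\log_d\max\{k:\mathcal L^*(k,t)\le\varepsilon\}.$$
Define $\alpha^{\rm Trunc}$ in the same way from $\mathcal L^{\rm Trunc}$.

**Corollary 2:** Fix $0<\beta<\gamma\le1$. Let the profile have $n=\lceil d^\gamma\rceil$ nonzero entries, all of equal magnitude, and let $t=\lceil d^\beta\rceil$. As $d\to\infty$,
$$\alpha^*\to1-\frac\beta2,\qquad
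\limsup\alpha^{\rm Trunc}\le\begin{cases}1-\beta,&\beta<\gamma/2,\\ \gamma/2,&\beta>\gamma/2.\end{cases}$$
If $\gamma=1$ and $\beta<1/2$, then $\alpha^{\rm Trunc}\to1-\beta$.

*Proof:* Here $\mathcal E(\sqrt n)=\bar\Phi(1)$ and $\mathcal E(2\sqrt n)=1/2$, and both optimal errors are nondecreasing in $k$. Apply Theorem 2 with $m=\sqrt n$ and $k=\lfloor d/(\Lambda\sqrt t)\rfloor$. Next, with $m=2\sqrt n$, apply Theorem 1 with $k=\lceil\Lambda d/\sqrt t\rceil$, and Theorem 3(a) with $k=\lceil\Lambda d/t\rceil$ or $k=\lceil\Lambda m\rceil$ in the two respective cases. The last claim follows from Theorem 3(b) with $k=\lfloor d/(\Lambda t)\rfloor$. ∎

Taking $\beta=3\gamma/4$ with $\gamma$ small makes the gap between the exponents arbitrarily close to $1$.

## VI. Discussion and Conclusion

Truncation limits the effect of a few coordinates on the decision, but its labels reveal the weights quickly. On inputs with widely separated magnitudes, a truncated classifier computes an exact vote among signs, and this vote can be probed by bisection. Adding a little noise to a clipped score makes a query about as informative as a labeled sample. Theorem 1 shows that no defense does substantially better in this model.

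The results have several restrictions. The budget $t$ counts all queries that the adversary makes to a given classifier. Queries may lie anywhere in $\mathbb R^d$, whereas `sparse-rs` stays inside the $\ell_0$-ball. The attack in Theorem 3(a) uses very large values, which the pure $\ell_0$ model permits but bounded pixel ranges do not. That theorem concerns truncated linear classifiers, and we make no claim about the particular networks trained in [1]. Finally, the logarithmic factors are not optimized, and we do not treat correlated noise or a growing signal-to-noise ratio.

## Appendix A: Proof of Theorem 1

We state two lemmas, derive the theorem, and then prove the lemmas.

**Lemma 1:** Let $\mathbb P_\theta$ describe an experiment that draws $u\sim\mathcal N(\theta,I)$ and then applies a randomized procedure not depending on $\theta$. Let $E$ be an event.

(a) If $\|\theta\|_2\le1$, then $\mathbb P_\theta(E)\le\sqrt{e\,\mathbb P_0(E)}$.

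(b) If $\delta\ge0$ and $\mathbb P_{\theta'}(E)\ge1/2-\delta$, then $\mathbb P_\theta(E)\ge\bar\Phi(\|\theta-\theta'\|_2)-\delta$.

We apply this lemma to $u=yx$, holding the classifier and the attack fixed.

For the next lemma, fix $y$ and let $x\sim\mathcal N(\theta,I)$. With $Z$ an independent standard Gaussian vector, put
$$V_j=\mathbb E[F(X_j+\sigma_jZ)\mid X_j],\qquad \epsilon_j=\eta/\sigma_{j-1}.$$

**Lemma 2:** Under the sparse rule, if $\theta\in K$, then
$$\mathbb E(V_j-V_{j-1})\le4\epsilon_j^2+O\big(\epsilon_jm\sqrt{L/n}\big).$$
Under the dense rule, if $\|\theta\|_2\le1$, then
$$\mathbb E(V_j-V_{j-1})\le\frac{\epsilon_j}{4L}+4L^2\epsilon_j^2.$$

*Proof of Theorem 1:* We have
$$\sum_j\epsilon_j\le\int_0^1u^{-1/2}\,du=2,\qquad \max_j\epsilon_j\le L/R. \tag{4}$$
We first arrange that
$$\mathbb EV_R\le V_0+O(1/L),\qquad \mathbb E\|A\|_1\le k/L^2. \tag{5}$$

If $m\le d/k$, use the sparse rule with $R=\lceil L^2\rceil$ and $n=\lceil m^2L^3\rceil$. This takes $Rn\le t$ queries, and $\|A\|_1\le m$. By Lemma 2 and (4), the bounds (5) hold for all $\theta\in K$.

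If $m>d/k$, use the dense rule with $R=t\ge\Lambda^2$. Lemma 2 and (4) again give the first bound in (5). For the second, write
$$A=\big(\sqrt{1-L^2\eta}-1\big)\sum_j\Delta_j-L\eta\sum_jf_j(\zeta_j)\zeta_j.$$
Given the past, $f_j(\zeta_j)\zeta_j$ has a mean of norm at most $1$ and an expected squared norm of $d$. Orthogonality of martingale differences yields
$$\mathbb E\|A\|_2\le\frac{2L^2\sqrt d}{t}+\frac Lt\big(t+\sqrt{td}\big)\le L+3L\sqrt{d/t}.$$
Thus $\mathbb E\|A\|_1\le L\sqrt d+3Ld/\sqrt t$. In this case $k^2\ge\Lambda mk\ge\Lambda d$ and $d/\sqrt t\le k/\Lambda$, which proves (5).

Now consider the rounding step. By (2), replacing the law of $\Delta_*$ by $\mathcal N(0,L^{-2}I)$ changes the experiment by at most $1/L$ in total variation. After this replacement, and given the steering stage, the proposed output has law $\mathcal N(X_R,\sigma_R^2I)$. Coordinate $i$ changes with probability at most $L|A_i|$. By (5) and Markov's inequality, the proposal exceeds the budget with probability at most $1/L$. Hence, for $\theta\in K$,
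$$\mathbb EF(x')\le\mathbb EV_R+O(1/L)\le y\,\mathbb E\,\mathcal C(Z)+O(1/L).$$

By (1), we may take $\theta=y\nu^{\rm hi}$. Averaging over $y$ cancels the first term on the right. The error is therefore at least $1/2-O(1/L)$ when the class means are $\pm\nu^{\rm hi}$. Lemma 1(b) transfers this to the means $\pm\nu$, giving error at least $\bar\Phi(\|\nu^{\rm lo}\|_2)-O(1/L)$. ∎

*Proof of Lemma 1:* Part (a) follows from Cauchy–Schwarz, since $d\mathbb P_\theta/d\mathbb P_0$ has second moment $e^{\|\theta\|_2^2}$.

For (b), we may assume $\lambda:=\|\theta-\theta'\|_2>0$. Put $H=\langle u-\theta',\theta-\theta'\rangle/\lambda$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ is $e^{\lambda H-\lambda^2/2}$, and pointwise
$$(\mathbf 1_E-\mathbf 1_{H<0})\big(e^{\lambda H-\lambda^2/2}-e^{-\lambda^2/2}\big)\ge0.$$
Taking expectations under $\mathbb P_{\theta'}$ gives
$$\mathbb P_\theta(E)-\bar\Phi(\lambda)\ge e^{-\lambda^2/2}\big(\mathbb P_{\theta'}(E)-1/2\big)\ge-\delta.\qquad∎$$

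*Proof of Lemma 2:* Condition on $X_{j-1}$, and write $f=f_j$ and $\epsilon=\epsilon_j$. Define $\phi(v)=\mathbb Ef(Z+v)$ and $g=\nabla\phi(0)$, so that $\phi(0)=V_{j-1}$. We have
$$\nabla\phi(v)=\mathbb E[f(Z+v)Z],\qquad \nabla^2\phi(v)=\mathbb E[f(Z+v)(ZZ^\top-I)].$$
Since $|f|=1$, the gradient has norm at most $1$ and the Hessian has operator norm at most $2$. It follows that
$$\phi(v)\le\phi(0)+\langle g,v\rangle+\|v\|_2^2,\qquad \langle g,\nabla\phi(v)\rangle\ge\|g\|_2^2-2\|v\|_2. \tag{6}$$

*Sparse rule.* Given $a_j$, the mean of $V_j$ is $\phi(\epsilon(\theta+a_j))$, by (2). Since $-\theta\in K$, we have $\langle\hat g,\theta+a_j\rangle\le0$. Therefore
$$\langle g,\theta+a_j\rangle\le2m\|\hat g-g\|_\infty.$$
Multiplying $f(\zeta_l)\zeta_l$ by an independent random sign produces a standard Gaussian vector. Symmetrization thus gives $\mathbb E\|\hat g-g\|_\infty\le2\sqrt{2\log(2d)/n}$. The claim follows from (6) and $\|\theta+a_j\|_2\le2$.

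*Dense rule.* Put $\rho=L\epsilon\le1$, $v=\sqrt{1-L^2\eta}\,\epsilon\theta$, and $Y=-f(\zeta_j)\zeta_j$. The identity
$$(1-L^2\eta)\eta+\sigma_j^2=\sigma_{j-1}^2(1-\rho^2)$$
shows that
$$\mathbb EV_j=\mathbb Ef\big(v+\rho Y+\sqrt{1-\rho^2}\,Z\big).$$
Relative to the standard Gaussian measure, $Y$ has density
$$\mathbf 1[f(z)=-1]+\mathbf 1[f(-z)=1]=1-f_o(z),$$
where $f_o$ is the odd part of $f$. Consequently, $\rho Y+\sqrt{1-\rho^2}Z$ has density $1-P_\rho f_o$, where $P_\rho$ is the Ornstein–Uhlenbeck operator. This operator multiplies the Hermite component of degree $l$ by $\rho^l$. As $f_o$ has only odd components and $L^2$ norm at most $1$, the function $P_\rho f_o-\rho\langle g,\cdot\rangle$ has $L^2$ norm at most $\rho^3$. Using (6) and $\|v\|_2\le\epsilon$, we obtain
$$\begin{aligned}\mathbb EV_j&\le\phi(v)-\rho\langle g,\nabla\phi(v)\rangle+\rho^3\\&\le\phi(0)+\epsilon\big(\|g\|_2-L\|g\|_2^2\big)+(1+2L+L^2)\epsilon^2.\end{aligned}$$
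Finally, $\|g\|_2-L\|g\|_2^2\le1/(4L)$. ∎

## Appendix B: Proof of Theorem 2

The following lemma says that noisy measurements reveal little about either the signs or the positions of small weights.

**Lemma 3:** Let $w$ be a uniformly random signed permutation of a fixed vector in $\mathbb R^N$, with $N\le d$ and $\|w\|_2\le1$. An algorithm adaptively chooses a bounded number of vectors $q_l$ and observes $\langle q_l,w\rangle+\xi_l$, where the $\xi_l$ are fresh standard normal variables. Suppose that $\sum_lq_{l,i}^2\le Q^2$ always holds for every $i$, where $Q\le d$ and $Q\|w\|_\infty\le1/L$. If the output $a$ satisfies $\|a\|_\infty\le1$ and $\|a\|_1\le k$, then
$$\mathbb E\langle w,a\rangle\le O(kQL/N+1/d).$$

*Proof of Theorem 2:* Let $w=\nu^{\rm lo}$ and $\lambda=\|w\|_2$. If $\lambda<1/L$, a constant label has error $1/2\le\mathcal E(m)+1/L$. Assume from now on that $\lambda\ge1/L$.

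Since $y\langle w,x\rangle\sim\mathcal N(\lambda^2,\lambda^2)$, it suffices to prove that, with probability $1-O(1/L)$,
$$|\operatorname{score}(x')-\langle w,x\rangle|=O(L^{-2}). \tag{7}$$
Indeed, the error is then at most $\bar\Phi(\lambda-O(L^{-2})/\lambda)+O(1/L)\le\mathcal E(m)+O(1/L)$.

With probability $1-O(1/L)$ we have $\|x\|_\infty\le L$, and then $|\langle w,\psi(x)-x\rangle|\le d^{-1/2}$. It remains to control the noise term in (3) and
$$D:=\langle w,\psi(x')-\psi(x)\rangle.$$
If $k\le m/\Lambda$, there is no noise and $|D|\le2Lk/m$, which proves (7).

Otherwise $\omega=L^{-3}$, $\sqrt t\le m/\Lambda$, and $k\sqrt t\le d/\Lambda$. The queries and the final evaluation inspect at most $t+1\le d^2$ entries of $\xi$. Each is a fresh standard normal variable when first inspected. Thus all have magnitude at most $L$ with probability $1-O(1/L)$, and the noise term is then at most $L^{-2}$.

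To bound $D$, condition on $\nu^{\rm hi}$ and reveal it to the attack. On the remaining $N$ coordinates, $w$ is a uniformly random signed permutation. Since $N\ge m^2\lambda^2\ge m^2/L^2$ and $d-N\le m^2$, we have $N\ge d/(2L^2)$.

The attack's information now consists of measurements as in Lemma 3. Each of its $t+1$ labeled samples measures every standard basis vector once. A query $z$ measures $\psi(z)/\omega$, unless that grid point has appeared before, in which case it gives nothing new. Grant the attack one more measurement, $D/\omega+\xi'$, with fresh noise $\xi'$. Define
$$b=\operatorname{sgn}(D+\omega\xi'),\qquad a=\frac{b\,(\psi(x')-\psi(x))}{2L}.$$
In each coordinate, the squared entries of the measurement vectors sum to at most $t+1+(t+4)L^8$. Lemma 3 therefore applies with $Q=3\sqrt t\,L^4$. Since $|D|\le bD+2\omega|\xi'|$,
$$\mathbb E|D|\le2L\,\mathbb E\langle w,a\rangle+2\omega\le O\big(L^8k\sqrt t/d+L^{-3}\big)=O(L^{-3}).$$
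Markov's inequality completes the proof of (7). ∎

*Proof of Lemma 3:* We may fix the algorithm's private randomness. Put $G=\sum_l\xi_lq_l$. The exponential martingale bound and a union bound show that the event $\mathcal G=\{\|G\|_\infty\le QL\}$ fails with probability at most $p=2de^{-L^2/2}$.

Let $\Pi$ flip one sign or exchange two coordinates, and put $h=\Pi w-w$. The likelihood ratio $\Gamma_\Pi$ of the observations under $\Pi w$ and under $w$ satisfies
$$\log\Gamma_\Pi=\langle h,G\rangle-\tfrac12\sum_l\langle q_l,h\rangle^2.$$
The sum is at most $Q^2\|h\|_1^2$, and $Q\|h\|_1\le4/L$. On $\mathcal G$, it follows that
$$|\log\Gamma_\Pi|\le2QL\|h\|_1\le8. \tag{8}$$
Because $\Pi$ is an involution preserving the law of $w$, every nonnegative function $\varphi$ satisfies
$$\mathbb E\varphi(\Pi w,a)=\mathbb E[\varphi(w,a)\Gamma_\Pi]. \tag{9}$$

First let $\Pi$ flip coordinate $i$, and take $\varphi=(w_ia_i)_+$. By (8), $\Gamma_\Pi\ge1-4QL|w_i|$ on $\mathcal G$. Then (9) gives
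$$\mathbb E[w_ia_i]=\mathbb E[(w_ia_i)_+(1-\Gamma_\Pi)]\le4QL\,\mathbb E[w_i^2|a_i|]+p.$$
Next let $\Pi$ exchange $i$ and $j$, and take $\varphi=w_i^2|a_i|$. Equations (8) and (9) give
$$\mathbb E[w_i^2|a_i|]\le e^8\,\mathbb E[w_j^2|a_i|]+p.$$
Averaging over all $j$ bounds the left side by $e^8\mathbb E|a_i|/N+p$. Summing over $i$, we conclude that
$$\mathbb E\langle w,a\rangle\le4e^8kQL/N+dp(1+4QL).$$
The last term is $O(1/d)$. ∎

## Appendix C: Proof of Theorem 3

Fix $\mathcal C=\operatorname{sgn}\langle w,\cdot\rangle_r$. Let $s_i\in\{0,\pm1\}$ be the sign of $w_i$. Call $i$ *active* if $s_i\ne0$, and let $N$ be the number of active coordinates. Suppose that $M\ge1$ satisfies
$$M|w_i|\ge dL\|w\|_\infty\quad\text{for every active } i. \tag{10}$$
Fix an ordering of the coordinates, in which $i$ has position $o(i)$. For $b\in\{0,\pm1\}^d$, obtain $x[b]$ from $x$ by replacing $x_i$ with $b_iM^{d+1-o(i)}$ whenever $b_i\ne0$. Let $n_\pm$ count the indices with $s_ib_i=\pm1$.

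**Lemma 4:** Let $x,x^+,x^-\in[-L,L]^d$.

(a) If $\max\{n_+,n_-\}>r$, then $\mathcal C(x[b])$ is the nonzero value that first occurs $r+1$ times among the $s_ib_i$, read in order.

(b) Otherwise, if $x^+$ and $x^-$ differ in at most $\langle s,b\rangle$ active coordinates outside the support of $b$, then $\mathcal C(x^+[-b])\le\mathcal C(x^-[b])$.

Call $b$ *decisive* for $(x^+,x^-)$ if the hypothesis of (a) or (b) holds. In either case, at least one of $x^+[b],x^+[-b]$ has label $-1$, or at least one of $x^-[b],x^-[-b]$ has label $+1$.

For $b\in\{\pm1\}^d$, the value $f(b):=\mathcal C(0[b])$ can be obtained with one query. Let $J$ consist of the first $\min\{N,2r+1\}$ active coordinates, and let $\pi=\mathbb P(f(b)=1)$ for uniform $b$. Let $\kappa(S)$ be the probability that $f(b)$ changes when all coordinates outside $S$ are resampled.

**Lemma 5:** We have $f(b)=1$ if and only if $b$ agrees with $s$ on more than $r$ coordinates of $J$. For disjoint sets $S$ and $S'$, we have $\kappa(S)+\kappa(S')\ge\pi$. If $\pi<1/2$, then $\mathbb P(\mathcal C(Z)=1)=\pi$ for a standard Gaussian vector $Z$.

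*Proof of Theorem 3(a):* Given the defense, choose a constant $M$ such that (10) holds with probability at least $1-1/L$. Condition on $(\nu,w,r)$ satisfying (10). By Lemma 1(b), it suffices to cause error $1/2-O(1/L)$ when the class means are $\pm\nu^{\rm hi}$.

The attack will construct at most four candidates $b$, without looking at $(x,y)$. It discards any with more than $k$ nonzero entries. It then queries $x$ and all the points $x[\pm b]$, and returns a misclassified one if there is any. Otherwise it returns $x$.

If $\pi<L^{-2}$, Lemmas 5 and 1(a) show that an unmodified input from class $+1$ is misclassified with probability $1-O(1/L)$, and we are done. Assume that $\pi\ge L^{-2}$.

Couple $x^\pm\sim\mathcal N(\pm\nu^{\rm hi},I)$ by a maximal coupling in each coordinate, independently of the candidates. They differ at $i$ with probability at most $|\nu_i^{\rm hi}|$. By (1) and Cauchy–Schwarz, the expected number of differing active coordinates is at most $\min\{m,\sqrt N\}$. Hence, with probability $1-O(1/L)$, both vectors lie in $[-L,L]^d$ and every $b$ with
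$$\langle s,b\rangle\ge L\min\{m,\sqrt N\} \tag{11}$$
is decisive. A decisive candidate makes the attack succeed on at least one of $(x^+,+1)$ and $(x^-,-1)$. So it suffices to find one, within the budgets, with probability $1-O(1/L)$.

*Preparation.* Put $T=\lceil L^3\tau\rceil$ and $p=k/(4Td)$. Assign each coordinate independently to at most one of $2T$ blocks, choosing each block with probability $p$. Let $S_1$ be the union of the first $T$ blocks, and $S_2$ the union of the others. Order the coordinates so that $S_1\cup S_2$ comes first. The value of $\pi$ does not depend on this ordering, by Lemma 5.

To *probe* a set $S$, draw $\lceil4L^3\rceil$ independent pairs of uniform sign vectors that agree on $S$ and are independent elsewhere, and query $f$ on them. If some pair has different values, bisect along a path that changes its differing coordinates one at a time. This produces two vectors that have different values and differ in a single coordinate $i\notin S$. Let $b$ be the one with $f(b)=1$. By Lemma 5, $i\in J$, $b_i=s_i$, and $b$ agrees with $s$ on exactly $r+1$ coordinates of $J$. A probe costs $O(L^3)$ queries. If $\kappa(S)\ge\pi/2$, it fails with probability at most $d^{-2}$.

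*First search.* Starting with $U=\emptyset$, repeatedly probe $U$ and add the coordinate found. Stop when a probe fails or $|U|=\lceil LT\rceil$. The candidate equals $s$ on $U$ and zero elsewhere. Its support has size at most $\lceil LT\rceil\le k$.

While $|U|\le|J|/2$, the set $J$ contains a set of the same size disjoint from $U$. Since $f$ is symmetric in the variables $s_ib_i$ for $i\in J$, Lemma 5 gives $\kappa(U)\ge\pi/2$. With probability $1-O(1/d)$, the search therefore ends with $|U|>|J|/2$ or $|U|\ge LT$.

In the former case the candidate is decisive. Indeed, either $|J|=2r+1$ and $|U|>r$, or $|J|=N$ and fewer than $|U|$ active coordinates lie outside $U$. In the latter case it satisfies (11), provided that $\min\{m,\sqrt N\}\le T$.

*Second search.* The attack always runs this search, but we need it only when $\min\{m,\sqrt N\}>T$. Then $\tau=d/k$ and $Np>T^2p\ge L^3/4$. By Chernoff's bound, with probability $1-O(1/L)$ we have $|S_1\cup S_2|\le k$ and every block contains at least $Np/2$ active coordinates. Condition on such an assignment.

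Take the indicator vector of $S_1\cup S_2$ as a candidate. It is decisive if this set has more than $2r$ active coordinates. Otherwise, all active coordinates of $S_1\cup S_2$ belong to $J$.

Probe $S_1$ and $S_2$. By Lemma 5, at least one probe succeeds with probability at least $1-d^{-2}$. Suppose that the probe of $S_h$ returns $b$. For each block $B$ in $S_h$, query $f$ at the vector obtained by negating $b$ on $B$. That vector has $r+1-\langle s_B,b_B\rangle$ agreements on $J$, so the answer reveals whether $\langle s_B,b_B\rangle\le0$. Negate all such blocks and set the coordinates outside $S_h$ to zero. The resulting candidate $b'$ satisfies
$$\langle s,b'\rangle=\sum_{B\text{ in }S_h}|\langle s_B,b_B\rangle|. \tag{12}$$

For a uniform sign vector, the $T$ terms in (12) are independent. By the Paley–Zygmund inequality, each is at least $\sqrt{Np}/2$ with probability at least $1/12$. By Hoeffding's inequality, except with probability $e^{-\Omega(T)}$, their sum is at least
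$$\frac{T\sqrt{Np}}{48}=\frac1{96}\sqrt{\frac{TkN}{d}}\ge\frac{L^{3/2}\sqrt N}{96}\ge L\sqrt N.$$
A union bound makes this hold for all $O(L^3)$ pairs drawn by the two probes. Bisection does not alter the coordinates in $S_h$, so $b'$ satisfies (11) with probability $1-O(1/L)$.

Altogether, the attack uses $O(L^4T)=O(L^7\tau)\le t$ queries. ∎

*Proof of Theorem 3(b):* Use $w=s=\sqrt d\,\nu$ and $r=k$. First consider the experiment in which $x\sim\mathcal N(0,I)$ is independent of $(s,y)$. Fix $y$, the attack's randomness, and $x\in[-L,L]^d$. There are at most $2^t$ transcripts, and hence at most $2^t$ possible outputs. Fix one of them, $x'$.

Let $H$ consist of the $4k$ coordinates of largest magnitude in $x'$, together with those where $x'\ne x$. Except with probability $2e^{-k/2}$ over $s$, the products $s_ix_i'$ on those $4k$ coordinates include at least $k$ nonnegative and $k$ nonpositive values. All deleted terms can then be taken in $H$, and
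$$\langle s,x'\rangle_k-\langle s,x\rangle=\langle s_H,x_H'\rangle_k-\langle s_H,x_H\rangle.$$
The right side is odd in $s$, so it has mean zero. Clipping $x'$ to $[-L,L]$ does not change it, because at most $k$ entries are affected. One sign flip therefore changes it by at most $4L$. Since $|H|\le5k$, McDiarmid's inequality bounds the probability that its magnitude exceeds $\sqrt d/L$ by $2e^{-d/(40kL^4)}$.

The hypotheses give $k\ge\Lambda t$ and $d/k\ge\Lambda t$. A union bound over the outputs, together with the Gaussian tail bound for $\|x\|_\infty$, shows that the actual output satisfies
$$|\langle s,x'\rangle_k-\langle s,x\rangle|\le\sqrt d/L$$
except with probability $L^{-2}$. Apply Lemma 1(a) given $s$, followed by Jensen's inequality. In the true experiment, the exceptional probability is then at most $\sqrt e/L$. There, $y\langle s,x\rangle/\sqrt d\sim\mathcal N(1,1)$, so the error is at most $\bar\Phi(1-1/L)+\sqrt e/L$. ∎

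*Proof of Lemma 4:* By (10), an overwritten active product is at least $d$ times as large in magnitude as each later overwritten product and each unmodified product.

For (a), consider the first product that is the $(r+1)$-th overwritten product of its sign. It survives truncation, and all products of greater magnitude are deleted. It therefore determines the sign of the truncated sum.

For (b), all $n_++n_-$ overwritten active products are deleted. Let $v^\pm_{(j)}$ be the remaining products for $x^\pm$, in increasing order. The two truncated sums are
$$\langle w,x^+[-b]\rangle_r=\sum_{j=1}^{d-2r}v^+_{(r-n_++j)},\qquad \langle w,x^-[b]\rangle_r=\sum_{j=1}^{d-2r}v^-_{(r-n_-+j)}.$$
The two lists differ in at most $\langle s,b\rangle=n_+-n_-$ entries. Hence $v^+_{(j)}\le v^-_{(j+n_+-n_-)}$, and the sums compare term by term. ∎

*Proof of Lemma 5:* If $N\ge2r+1$, the description of $f$ follows from Lemma 4(a), and $\pi=1/2$.

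Suppose that $N\le2r$. For any input with more than $r$ positive products, all negative products are deleted and a positive one survives. With at most $r$ positive products, all positive ones are deleted. So the label is $+1$ exactly when more than $r$ products are positive. This proves the description of $f$ and the last claim, and shows that $\pi\le1/2$.

Finally, start from a uniform $b$, resample outside $S$, and then resample outside $S'$. The result is independent of $b$, since $S$ and $S'$ are disjoint. Thus $\kappa(S)+\kappa(S')\ge2\pi(1-\pi)\ge\pi$. ∎

## References

[1] M. Beliaev, P. Delgosha, H. Hassani, and R. Pedarsani, "Efficient and robust classification for sparse attacks," *IEEE J. Sel. Areas Inf. Theory*, 2024, doi: 10.1109/JSAIT.2024.3397187.

[2] P. Delgosha, H. Hassani, and R. Pedarsani, "Robust classification under $\ell_0$ attack for the Gaussian mixture model," *SIAM J. Math. Data Sci.*, vol. 4, no. 1, pp. 362–385, 2022.

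[3] F. Croce, M. Andriushchenko, N. D. Singh, N. Flammarion, and M. Hein, "Sparse-RS: A versatile framework for query-efficient sparse black-box adversarial attacks," 2020, *arXiv:2006.12834*.

[4] L. Schott, J. Rauber, M. Bethge, and W. Brendel, "Towards the first adversarially robust neural network model on MNIST," 2018, *arXiv:1805.09190*.

[5] H. Ashtiani, V. Pathak, and R. Urner, "Black-box certification and learning under adversarial perturbations," 2020, *arXiv:2006.16520*.

[6] G. Głuch and R. Urbanke, "Query complexity of adversarial attacks," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[7] O. Etesami, S. Mahloujifar, and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," 2019, *arXiv:1907.05401*.

[8] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 49, no. 3, 2013.

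[9] A. Ilyas, L. Engstrom, A. Athalye, and J. Lin, "Black-box adversarial attacks with limited queries and information," 2018, *arXiv:1804.08598*.

[10] D. Lowd and C. Meek, "Adversarial learning," in *Proc. ACM SIGKDD*, 2005.

[11] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, no. 6, 1965.

[12] M. B. Aithal and X. Li, "Mitigating black-box adversarial attacks via output noise perturbation," 2021, *arXiv:2109.15160*.

[13] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, nos. 3–4, 2014.
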